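\documentclass[11pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\bg}{\overline{g}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Jc}{J_{\mathrm{cond}}}
\newcommand{\Jp}{J_{\mathrm{path}}}
\newcommand{\Jm}{J_{\mathrm{mean}}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\LARGE\bf A Short Proof, and the Exact Range, of the Tracking Bound for a Markov-modulated Duplication-Deletion Random Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the theorem of Hamdi, Krishnamurthy and Yin that stochastic approximation with step size $\e$ tracks the degree distribution of a random graph, whose parameters switch at rate $\rho$, with mean square error $O(\e+\rho+\rho^2/\e)$. The theorem is stated for $\rho^2=o(\e)$. In that generality it is false: for $\rho=\e$ the error need not tend to zero. We prove the bound in every case in which it is true. First, one covariance estimate and two geometric sums give the error bound $O(\e+\rho/\e)$, with explicit constants. This yields the claimed order if $\rho=O(\e^2)$, and the same proof yields it if the target is constant. Second, we show that the claimed order fails in all other cases. Weak convergence to a switched differential equation follows from the same estimate.
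\end{abstract}

\section{Introduction}\label{sec:intro}

Hamdi, Krishnamurthy and Yin \cite{HKY} model a social network by a graph that loses and duplicates nodes at rates set by a hidden Markov chain. Their tracking theorem concerns the version of fixed size ($r=0$ in their notation), which we recall.

The \emph{regime} $\theta_n$, $n=0,1,\ldots$, is a Markov chain on $\{1,\ldots,M\}$ with transition matrix $A^\rho=I+\rho Q$. Each regime $\theta$ has a connection probability $p(\theta)$ and a deletion probability $q(\theta)$. Starting from a connected simple graph $G_0$ on $N_0\ge3$ nodes, the graph evolves by Algorithm~\ref{alg}.

\begin{algorithm}
\caption{One transition of the fixed size graph, given $(G_n,\theta_n)$}\label{alg}
With probability $1-q(\theta_n)$, skip Steps 1 and 2.\\
\textbf{Step 1: Deletion.} Remove a node, drawn uniformly from those with no neighbor of degree one.\\
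\textbf{Step 2: Duplication.} Draw a remaining node $u$ uniformly. Join a new node to $u$ and, independently with probability $p(\theta_n)$, to each neighbor of $u$.\\
\textbf{Step 3: Switching.} Call the graph $G_{n+1}$. Independently, draw $\theta_{n+1}$ from row $\theta_n$ of $A^\rho$.
\end{algorithm}

Let $g(G)$ be the probability vector whose $i$th entry is the fraction of nodes of $G$ with degree $i$. An observer receives $y_n=g(G_n)+e_n$, where $e_n$ is noise, and computes\footnote{The recursion also appears in \cite{HKY} with $y_n$ in place of $y_{n+1}$. This only delays the iterates by one step and changes the initial value by $\e(y_0-\hg_0)$.}
\begin{equation}\label{eq:sa}
\hg_{n+1}=\hg_n+\e\,(y_{n+1}-\hg_n),
\end{equation}
where $0<\e<1$ and $\hg_0$ is a fixed probability vector. The aim is to follow $\bg(\theta_n)$, where $\bg(\theta)$ is the long-run expected degree distribution in regime $\theta$. The main tracking result \cite[Theorem 3.1]{HKY} asserts that, if $\rho^2=o(\e)$, then for large $n$
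\begin{equation}\label{eq:claim}
\E\big|\hg_n-\E\{\bg(\theta_n)\}\big|^2=O\Big(\e+\rho+\frac{\rho^2}{\e}\Big).
\end{equation}

\subsection*{Context: Which error is being measured?}
Section III of \cite{HKY} defines the inner expectation in (\ref{eq:claim}) to be conditional on $\Y_n=\sigma(y_k:k\le n)$, and we follow that definition. Two other readings deserve attention. The restatement in \cite[Sec.~3.5.1]{KNH} uses $\bg(\theta_n)$ itself, and the notation suggests the unconditional mean. Accordingly, put
\begin{gather*}
\Jc=\limsup_{n\to\infty}\E\big|\hg_n-\E\{\bg(\theta_n)\mid\Y_n\}\big|^2,\\
\Jp=\limsup_{n\to\infty}\E|\hg_n-\bg(\theta_n)|^2,\qquad
\Jm=\limsup_{n\to\infty}\E|\hg_n-\E\bg(\theta_n)|^2 .
\end{gather*}
Under none of these readings does (\ref{eq:claim}) hold throughout its stated range. We therefore cannot prove it as printed. For each reading we prove it wherever it holds and disprove it elsewhere.

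\subsection*{Main Results and Paper Organization:}
\emph{Notation:} $|\cdot|$ is the Euclidean norm and $'$ denotes transpose. Constants in $O(\cdot)$ and $\asymp$ may depend on the model, including $N_0$, but not on $\e$, $\rho$ or $n$. Sec.~\ref{sec:model} gives the standing conditions.

\textbf{Result 1:} \emph{Mean square error.} Theorem~\ref{thm:main} gives $\Jc\le\Jp=O(\e+\rho/\e)$, and proves (\ref{eq:claim}) if $\rho=O(\e^2)$ or if $\bg$ is constant. The whole proof is Appendix~\ref{ap:main}.

\textbf{Result 2:} \emph{Weak convergence.} Theorem~\ref{thm:ode} deduces the switched differential equation of \cite[Theorem 3.2]{HKY}, without a tightness criterion or a martingale problem.

\textbf{Result 3:} \emph{Exact range.} Theorem~\ref{thm:sharp} shows that Result 1 covers all cases in which $\Jc$ or $\Jp$ satisfies (\ref{eq:claim}). It also settles $\Jm$. Sec.~\ref{sec:example} evaluates a counterexample in closed form.

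\subsection*{Related Works:}
The argument in \cite{HKY} follows Yin, Krishnamurthy and Ion \cite{YKI}; see also \cite{YK} for infrequent jumps. It corrects a quadratic Liapunov function by two infinite series of conditional expectations, each of which must be bounded together with its increments. Other treatments of Markovian noise use the Poisson equation \cite{BMP,CDBM}, or combine a mean square recursion with a mixing time \cite{SY,Mitra}. Smoothly moving targets are handled in \cite{KBS} by Alekseev's formula. We need none of these devices.

The balance between noise and lag expressed by $\e+\rho/\e$ is classical in adaptive filtering \cite{BMP}. So is the method of solving a linear recursion and summing covariances. The closest recent use of that method is by Khodadadian \cite{Kho}, who separates noise from lag for deterministic targets and takes a covariance bound as a hypothesis. Here the target is random and drives the graph, so the covariance bound for the graph must be proved. We obtain it by the standard device of conditioning on the last jump of a Markov chain.

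\section{Asymptotic Degree Distribution in a Fixed Regime}\label{sec:model}

Let $\mathcal G$ be the finite set of graphs, up to isomorphism, that can be reached from $G_0$. Let $P_\theta$ be the transition matrix on $\mathcal G$ in regime $\theta$. The following conditions are in force throughout.
\begin{itemize}
\item[(A)] $Q$ is an irreducible generator with stationary distribution $\pi$, and the law of $\theta_0$ is fixed. With $\kappa=\max_i|Q_{ii}|$, we have $\rho>0$ and $\kappa\rho<1$.
\item[(B)] The target is well defined: for each $\theta$, the limit $\bg(\theta)=\lim_{l\to\infty}(P_\theta^l g)(G)$ exists and is the same for all $G\in\mathcal G$.
\item[(C)] The noise satisfies $\sum_k|\E\, e_j'e_k|\le\sigma^2$ for every $j$.
\end{itemize}

Condition (A) is that of \cite{HKY}. Condition (C) holds for uncorrelated zero mean noise of bounded variance, and it allows any dependence on the graph. The dependence of the noise over time is left unspecified in \cite{HKY}, but some restriction is necessary, since noise that is constant in time cannot be averaged out.

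Condition (B) is the premise of \cite[Sec.~II]{HKY} that the expected degree distribution settles at $\bg(\theta)$ while the regime is $\theta$.\footnote{In \cite{HKY} this limit is computed from a matrix $L(\theta)$. That computation is approximate: terms of order $N_0^{-2}$ are discarded, and the first row of $L(\theta)$ sums to $-q(\theta)$. We use the exact limit. Sec.~\ref{sec:example} shows that no other choice of $\bg$ would rescue (\ref{eq:claim}).} It can fail at the boundary of the parameter set, for example when $q(\theta)=0$ freezes the graph. The next lemma verifies it and supplies examples with nonconstant $\bg$.

\begin{Lemma}\label{lem:erg}
Condition (B) holds if $p(\theta)<1$ and $q(\theta)>0$ for all $\theta$. If in addition $N_0$ is odd, then $\bg(\theta)$ gives mass $(1+2p(\theta))/N_0$ to degree two and the rest to degree one.
\end{Lemma}

See Appendix~\ref{ap:erg} for the proof.

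Convergence in (B) is automatically geometric. Indeed, the vectors $v$ with $P_\theta^lv\to0$ form a finite-dimensional invariant subspace on which $P_\theta$ has spectral radius less than one. Each coordinate of $g-\bg(\theta)$ lies in this subspace. Hence there are $C<\infty$ and $0<\lambda<1$ such that
\begin{equation}\label{eq:mix}
|(P_\theta^l g)(G)-\bg(\theta)|\le C\lambda^l\qquad\text{for all }\theta,\ G\in\mathcal G,\ l\ge0 .
\end{equation}

\section{Tracking the Degree Distribution of the Fixed Size Graph}\label{sec:track}

\subsection{Mean Square Error of the Algorithm}
Put $w_l=\e(1-\e)^l$ for $l\ge0$. If (\ref{eq:sa}) were fed $\bg(\theta_k)$ in place of $y_k$, its output would be
\begin{equation}\label{eq:m}
m_n=(1-\e)^n\hg_0+\sum_{k=1}^n w_{n-k}\,\bg(\theta_k).
\end{equation}
We split the error into the fluctuation $\hg_n-m_n$ and the lag $m_n-\bg(\theta_n)$.

\begin{Theorem}\label{thm:main}
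Let $K=2\sigma^2+2C^2(2+\kappa)/(1-\lambda)$. For every $n\ge0$,
\begin{equation}\label{eq:fluct}
\E|\hg_n-m_n|^2\le K(\e+\rho),
\end{equation}
and
\begin{equation}\label{eq:main}
\E\big|\hg_n-\E\{\bg(\theta_n)\mid\Y_n\}\big|^2\le\E|\hg_n-\bg(\theta_n)|^2
\le 2K(\e+\rho)+\frac{4\kappa\rho}{\e}+4(1-\e)^n .
\end{equation}
\end{Theorem}

The proof is in Appendix~\ref{ap:main}. By (\ref{eq:fluct}), the order claimed in (\ref{eq:claim}) is always valid for the distance from $m_n$. Only the lag can violate it.

\begin{Corollary}\label{cor}
Suppose that $\rho=O(\e^2)$, or that $\bg(\theta)$ does not depend on $\theta$. Then both errors in (\ref{eq:main}) are $O(\e+\rho)$ for $n\ge\e^{-1}\log(1/\e)$. In particular, (\ref{eq:claim}) holds.
\end{Corollary}

Indeed, $(1-\e)^n\le\e$ for such $n$, so the first case follows from (\ref{eq:main}). In the second case the three readings coincide and $m_n-\bg=(1-\e)^n(\hg_0-\bg)$, so (\ref{eq:fluct}) suffices.

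\subsection{The Regime-Switching Differential Equation}
For $t\in[n\e,(n+1)\e)$, set $\hg^\e(t)=\hg_n$ and $\theta^\e(t)=\theta_n$.

\begin{Theorem}\label{thm:ode}
Let $\e\to0$ and $\rho/\e\to c\in[0,\infty)$. Then $(\hg^\e(\cdot),\theta^\e(\cdot))$ converges weakly, in the Skorokhod topology, to $(\hg(\cdot),\theta(\cdot))$. Here $\theta(\cdot)$ is a Markov chain with generator $cQ$, and
\begin{equation}\label{eq:ode}
\hg(t)=\hg_0+\int_0^t\big[\bg(\theta(s))-\hg(s)\big]\,ds .
\end{equation}
\end{Theorem}

The proof is in Appendix~\ref{ap:ode}. Any sequence with $\rho=O(\e)$ has subsequences of this kind. The generator $Q$ in \cite[Theorem 3.2]{HKY} corresponds to the normalization $c=1$.

\section{Discussion: The Exact Range of the Claimed Bound}\label{sec:sharp}

The lag can be computed from the autocovariances of the target. For vector-valued functions of the regime, write $\langle u,v\rangle=\sum_i\pi_i\,u(i)'v(i)$ and $\|u\|^2=\langle u,u\rangle$. Put
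\[
\mu=\sum_i\pi_i\,\bg(i),\qquad f=\bg-\mu,\qquad R_l=\langle f,(A^\rho)^lf\rangle,\qquad S=\sum_{l\ge0}w_lR_l .
\]

\begin{Lemma}\label{lem:exact}
Suppose that $\bg$ is not constant. As $\e,\rho\to0$,
\begin{gather}
\sqrt{\Jm}=\sqrt S+O(\sqrt{\e+\rho}),\qquad \sqrt{\Jp}=\sqrt{R_0-S}+O(\sqrt{\e+\rho}),\label{eq:J}\\
\Jc=\Jp+O(\sqrt\rho),\label{eq:filter}\\
S\asymp\frac{\e}{\e+\rho},\qquad R_0-S\asymp\frac{\rho}{\e+\rho}.\label{eq:S}
\end{gather}
\end{Lemma}

\begin{Theorem}\label{thm:sharp}
Suppose that $\bg$ is not constant, and let $b=\e+\rho+\rho^2/\e$. Along any sequence with $\e\to0$ and $\rho^2=o(\e)$:
\begin{itemize}
\item[(i)] each of $\Jc=O(b)$ and $\Jp=O(b)$ is equivalent to $\rho=O(\e^2)$;
\item[(ii)] $\Jm=O(b)$ is equivalent to $\e^2=O(\rho^3)$.
\end{itemize}
\end{Theorem}

Both statements are proved in Appendix~\ref{ap:sharp}. In the range (ii) the regime switches so often that the algorithm averages over regimes instead of following them.

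\emph{Remark. The gap in the earlier argument:} The drift estimate in \cite[Appendix E]{HKY} has remainder $O(\e^2+\rho^2)$. A target that jumps by a fixed amount with probability of order $\rho$ contributes order $\rho$ to that remainder. Centering at the unconditional mean removes the jumps. In that case, however, the series defining the first perturbation, which is treated there as bounded, has order $1/\rho$, because the regime persists for that long.

\section{Numerical Example}\label{sec:example}

Take any odd $N_0\ge3$, no observation noise, positive deletion probabilities, and
\[
M=2,\qquad Q=\begin{pmatrix}-1&1\\1&-1\end{pmatrix},\qquad p(1)=\tfrac14,\quad p(2)=\tfrac34,\qquad \rho=\e,
\]
with $\theta_0$ uniform. Lemma~\ref{lem:erg} gives $f(1)=-f(2)=(1,-1,0,\ldots,0)'/(2N_0)$. Hence $R_0=1/(2N_0^2)$, $R_l=(1-2\e)^lR_0$ and $S=R_0/(3-2\e)$. By Lemma~\ref{lem:exact}, as $\e\to0$,
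\[
\Jc\to\frac1{3N_0^2},\qquad \Jp\to\frac1{3N_0^2},\qquad \Jm\to\frac1{6N_0^2}.
\]
According to (\ref{eq:claim}), the limit would be zero.

Replacing $\bg$ by any other fixed function $\varphi$ of the regime does not help. By reversibility, $\E\{m_n-\mu\mid\theta_n=i\}\to(S/R_0)f(i)$ as $n\to\infty$. By (\ref{eq:var}) below, the limiting mean square distance from $m_n$ to $\varphi(\theta_n)$, or to any constant, is therefore at least $S-S^2/R_0+O(\e)$, which tends to $2R_0/9$. This passes to $\hg_n$ by (\ref{eq:fluct}). Finally, $\varphi$ is an affine function of $\bg$ because $M=2$, so (\ref{eq:filter}) holds for $\varphi$ as well.

\section{Conclusion}
Algorithm (\ref{eq:sa}) stays within mean square distance $O(\e+\rho)$ of the discounted average of its targets, and that average lags behind the current target by $O(\rho/\e)$. These two facts prove the tracking bound of \cite{HKY}, as defined there, wherever it is valid. The central limit theorem and the power law in \cite{HKY} are separate assertions and have not been treated here.

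\appendix

\subsection{Proof of Theorem~\ref{thm:main}}\label{ap:main}

\emph{Covariance.} Let $\xi_k=g(G_k)-\bg(\theta_k)$. By (\ref{eq:mix}) with $l=0$, we have $|\xi_k|\le C$. Fix $j\le k$, and let $\tau$ be the least $i\in[j,k]$ with $\theta_i=\theta_{i+1}=\cdots=\theta_k$. Given the regime path, $\tau$ is fixed and the graph is a Markov chain with transition matrices $P_{\theta_0},P_{\theta_1},\ldots$. Given also $G_0,\ldots,G_\tau$, the vector $\xi_j$ is known and $\xi_k$ has mean $(P_{\theta_k}^{k-\tau}g)(G_\tau)-\bg(\theta_k)$. For $i>j$, the event $\tau=i$ requires $\theta_{i-1}\ne\theta_i$, which has probability at most $\kappa\rho$. So (\ref{eq:mix}) gives
\begin{equation}\label{eq:cov}
|\E\,\xi_j'\xi_k|\le C^2\,\E\lambda^{k-\tau}\le C^2\Big(\lambda^{k-j}+\frac{\kappa\rho}{1-\lambda}\Big).
\end{equation}

\emph{Fluctuation.} Solving (\ref{eq:sa}) gives $\hg_n-m_n=\sum_{k=1}^nw_{n-k}(\xi_k+e_k)$. Each weight is at most $\e$, the weights sum to at most one, and $\sum_k\lambda^{|k-j|}\le2/(1-\lambda)$. By (\ref{eq:cov}) and (C),
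\[
\E|\hg_n-m_n|^2\le2\sum_{j,k=1}^nw_{n-j}w_{n-k}\big(|\E\,\xi_j'\xi_k|+|\E\,e_j'e_k|\big)
\le\frac{2C^2(2\e+\kappa\rho)}{1-\lambda}+2\sigma^2\e .
\]
This proves (\ref{eq:fluct}).

\emph{Lag.} Equation (\ref{eq:m}) is a convex combination of probability vectors, and two such vectors have squared distance at most $2$. Also $\mathbf P(\theta_{n-l}\ne\theta_n)\le l\kappa\rho$. By convexity,
\[
\E|m_n-\bg(\theta_n)|^2\le2(1-\e)^n+2\kappa\rho\sum_{l\ge0}l\,w_l\le2(1-\e)^n+\frac{2\kappa\rho}{\e}.
\]
With (\ref{eq:fluct}), this gives the second inequality in (\ref{eq:main}). The first is Jensen's inequality, since $\hg_n$ is $\Y_n$-measurable. \done

\subsection{Proof of Theorem~\ref{thm:ode}}\label{ap:ode}

(1) Let $z_n=\hg_n-m_n$ and $h=\lceil\e^{-1/2}\rceil$, and fix $T>0$. For $ih\le n<(i+1)h$, the recursion gives $|z_n|\le|z_{ih}|+\e\sum_{ih<k\le n}|\xi_k+e_k|$. Since $z_0=0$, the Cauchy--Schwarz inequality and (\ref{eq:fluct}) yield
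\[
\E\max_{n\le T/\e}|z_n|^2\le2\sum_{1\le i\le T/(\e h)}\E|z_{ih}|^2+2\e^2h\sum_{1\le k\le T/\e}\E|\xi_k+e_k|^2=O(\sqrt\e).
\]
We may therefore replace $\hg^\e$ by the interpolation $m^\e$ of $m_n$, which depends only on the regime path.

(2) For all $\rho$, construct the regime from one jump chain and one independent sequence of independent unit exponential variables. A visit to state $i$ with exponential variable $\eta$ lasts $\lceil-\eta/\log(1-\rho|Q_{ii}|)\rceil$ steps, which is the required geometric law. After multiplication by $\e$, this tends to $\eta/(c|Q_{ii}|)$. (A zero rate means an infinite holding time.) Thus, almost surely, $\theta^\e\to\theta$ in the Skorokhod topology and at almost every time. Summing the recursion for $m_n$ gives, uniformly in $t$,
\[
m^\e(t)=\hg_0+\int_0^t\big[\bg(\theta^\e(s))-m^\e(s)\big]\,ds+O(\e).
\]
Subtract (\ref{eq:ode}) and apply Gronwall's inequality. Almost surely $m^\e\to\hg$ uniformly on bounded intervals, and joint convergence follows. \done

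\subsection{Proofs of Lemma~\ref{lem:exact} and Theorem~\ref{thm:sharp}}\label{ap:sharp}

\emph{Proof of (\ref{eq:S}).} The function $u=\sum_lw_l(A^\rho)^lf$ has $\pi$-mean zero and satisfies $u=\e f+(1-\e)A^\rho u$. Equivalently, $f=u-\gamma Qu$ with $\gamma=(1-\e)\rho/\e$. In particular $u\neq0$. Let
\[
D(u)=-\langle u,Qu\rangle=\tfrac12\sum_{i\ne j}\pi_iQ_{ij}|u(i)-u(j)|^2 .
\]
Then
\[
S=\langle f,u\rangle=\|u\|^2+\gamma D(u),\qquad R_0-S=\langle f,f-u\rangle=\gamma\big(D(u)+\gamma\|Qu\|^2\big).
\]
By irreducibility, the quadratic forms $\|u\|^2$, $D(u)$ and $\|Qu\|^2$ are positive definite on the finite-dimensional space of mean zero functions. They are therefore comparable, so $(R_0-S)/S\asymp\gamma\asymp\rho/\e$. As $R_0>0$ is fixed, (\ref{eq:S}) follows.

\emph{Proof of (\ref{eq:J}).} The matrix $A^\rho$ is irreducible and aperiodic. As $n\to\infty$, we thus have $\E\bg(\theta_n)\to\mu$ and $\E f(\theta_{n-j})'f(\theta_{n-k})\to R_{|j-k|}$. Since $\sum_jw_jw_{j+l}=w_l/(2-\e)$, dominated convergence gives
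\begin{equation}\label{eq:var}
\lim_n\E|m_n-\mu|^2=\sum_{j,k\ge0}w_jw_kR_{|j-k|}=\frac{2S-\e R_0}{2-\e}=S+O(\e).
\end{equation}
Likewise $\E(m_n-\mu)'f(\theta_n)\to S$, so $\lim_n\E|m_n-\bg(\theta_n)|^2=R_0-S+O(\e)$. Now use (\ref{eq:fluct}) and the triangle inequality in $L^2$.

\emph{Proof of (\ref{eq:filter}).} By orthogonality, the two errors in (\ref{eq:main}) differ by
\[
\E\big|\bg(\theta_n)-\E\{\bg(\theta_n)\mid\Y_n\}\big|^2 .
\]
This is at most the mean square error of any $\Y_n$-measurable estimate of $\bg(\theta_n)$. Take the estimate (\ref{eq:sa}) with step size $\sqrt\rho$. By (\ref{eq:main}), its error is $O(\sqrt\rho)$ for large $n$. \done

\emph{Proof of Theorem~\ref{thm:sharp}.} Note that $\rho\to0$, that $\e+\rho\le b$, and that $\e(\e+\rho)b\asymp\e^3+\rho^3$.

(i) Sufficiency is Corollary~\ref{cor}. Conversely, if either error is $O(b)$, Lemma~\ref{lem:exact} gives $\rho/(\e+\rho)=O(b+\sqrt\rho)$. Multiplying by $\e(\e+\rho)$, we obtain
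\[
\e\rho=O\big(\e^3+\rho^3+\e^2\sqrt\rho+\e\rho^{3/2}\big).
\]
The second and fourth terms are $o(\e\rho)$ and can be absorbed on the left. Hence $x=\sqrt\rho/\e$ satisfies $x^2=O(1+x)$, so $x$ is bounded.

(ii) By (\ref{eq:J}), $\Jm=O(b)$ if and only if $S=O(b)$. By (\ref{eq:S}), this means $\e^2=O(\e^3+\rho^3)$, that is, $\e^2=O(\rho^3)$. \done

\subsection{Proof of Lemma~\ref{lem:erg}}\label{ap:erg}

Step 1 creates no isolated node, and Step 2 attaches the new node to a component with at least two nodes. So every graph in $\mathcal G$ has no isolated node and has a component with at least three nodes. In such a component, any leaf of a spanning tree may be deleted, because what remains is connected and has at least two nodes. Since $q(\theta)>0$ and $p(\theta)<1$, the following move has positive probability: delete any permitted node, and join the new node to just one prescribed node.

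Given a graph in $\mathcal G$, choose a spanning tree of each component and mark one edge of each tree. Prune the trees leaf by leaf down to their marked edges, using the new nodes to extend one marked edge into a path. The result is a path with at least three nodes, together with disjoint edges. While the path has five or more nodes, delete its third node and extend its far end. This splits off an edge and shortens the path by two.

We arrive at a graph $G^*$ that depends only on $N_0$: disjoint edges and a path with three nodes ($N_0$ odd) or four nodes ($N_0$ even). Deleting and restoring an end of the path leads from $G^*$ to itself. Thus $P_\theta$ has a single closed class, which is aperiodic, and (B) follows.

For odd $N_0$, let $G^\triangle$ be $G^*$ with its path closed into a triangle. In either graph, Step 1 leaves a perfect matching. Step 2 then produces $G^\triangle$ with probability $p(\theta)$ and $G^*$ otherwise, so these are the stationary probabilities.\footnote{One could instead draw from all nodes in Step 1 and cancel the update when a protected node is drawn. The proof of (B) is unchanged. The stationary probability of $G^\triangle$ becomes $2p/(3-p)$, so $\bg$ still varies with $p$.} The two graphs have three nodes and one node of degree two, respectively, and all their other nodes have degree one. \done

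\end{document}
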